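# An Exact Tractability Threshold for Relaxed State-Adversarial Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed state-adversarial policy optimization (RAPPO) is formulated with an attacker who, with probability $1-\alpha$ at each step, moves the agent to the nearby state of lowest nominal value under the agent's own policy. This attacker is weaker than the one in a robust Markov decision process (MDP), and the policy can influence where it strikes. We determine exactly how well the resulting return can be optimized in polynomial time. For rewards in $[0,1]$ and any fixed discount factor $\gamma$, the critical additive error is
$$\tau=\frac1{1-\gamma}\left(\frac{\gamma(1-\alpha)}{1-\gamma\alpha}\right)^2.$$
One efficiently computable policy is both within $\tau$ of optimal and within $\tau$ of being stable under policy improvement. For every smaller error, the first task is NP-hard and the second is PPAD-complete, even in deterministic environments with two actions. We also obtain the exact threshold when the attacker's critic was trained at any other relaxation level, and when the attacker revises its plan any fixed number of times.

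## 1. Introduction

Reinforcement learning (RL) agents that are trained in simulation must cope with dynamics they have never seen. One way to prepare them is to perturb their states during training. Kuang et al. (2022) push the agent toward nearby states of low value, which needs no access to the parameters of the simulator. Because an attack at every step can make the agent too cautious, Lien et al. (2023) mix the attacked and nominal transitions with a relaxation parameter $\alpha$. Their algorithm, RAPPO, repeatedly builds the mixed kernel from the current policy and improves the policy under it.

The attacker in this formulation is guided by a *critic*, namely the nominal value function of the policy under attack. That critic ignores future attacks, so it can mislead. Consider an agent that earns 1 per step and can be pushed toward a ledge or a field. The ledge pays 1 per step until a second attack sends the agent into a trap that pays nothing. The field pays slightly less than 1 and is safe. The attacker chooses the field and does almost no harm.

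A policy can create such situations by lowering the nominal value of safe states. It can therefore score higher than any policy could against a fully informed attacker. This raises a question: *How much of this extra return can an efficient algorithm secure?*

We show that in the worst case it can secure none, and we compute the amount that is lost. (1) We give a closed formula for the largest amount $\tau$ by which a misled attacker can inflate a return. It covers every relaxation level of the critic and every fixed number of replanning rounds. (2) We prove that the ordinary robust policy is $\tau$-optimal and $\tau$-stable. (3) We prove that any smaller optimality error is NP-hard to guarantee. (4) We prove that any smaller stability error is PPAD-complete to attain. Thus even the rest points of the alternation between policy and kernel are hard to find.

## 2. Related Work

**Robust MDPs.** Rectangular robust MDPs can be solved by dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005), whereas non-rectangular uncertainty leads to NP-hardness (Wiesemann et al., 2013). At a fixed discount factor, strongly polynomial algorithms are known for turn-based games (Hansen et al., 2013) and for several classes of robust MDPs (Asadi et al., 2026; Zhong & Ye, 2026). Tessler et al. (2019) study an adversary that takes control of the action with a fixed probability. In these works the adversary minimizes the true return.

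**Attacks Guided by a Critic.** Value-guided attacks are widely used (Pattanaik et al., 2018; Kuang et al., 2022), although learned attacks can be much stronger (Zhang et al., 2021). The idea that a defense may succeed merely by misleading its attacker is familiar from gradient masking (Athalye et al., 2018). McMahan et al. (2024) show that defending against an optimal attacker is NP-hard when observations can be corrupted. Our agent always observes its true state.

**Policy-Dependent Environments.** The distinction between optimal and stable solutions comes from performative prediction and performative RL (Perdomo et al., 2020; Mandal et al., 2023). Their convergence results require a sufficiently insensitive environment. Stationary equilibria of general-sum stochastic games are PPAD-hard to approximate to some small error (Daskalakis et al., 2023; Jin et al., 2023). Deligkas et al. (2022) introduced the Pure-Circuit problem, which we use, to obtain tight constants for polymatrix games.

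To our knowledge, neither an approximation guarantee nor a hardness result was known for the global optimum of the RAPPO objective. The hardness results above do not apply to it, since it has one reward function, full observation and rectangular uncertainty. Our upper and lower bounds meet at every discount factor.

## 3. Preliminaries

An *instance* consists of a finite state space $\mathcal S\subset\mathbb Q^d$, a finite action space $\mathcal A$, a nominal kernel $P_0$, rewards $R(s,a)\in[0,1]$, an initial distribution $\mu$ and a radius $\epsilon$. All data are rational. Policies are stationary and may be randomized. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

Let $\mathcal N(s)$ be the set of states within $L_\infty$-distance $\epsilon$ of $s$, and write $\underline v(s)=\min_{s'\in\mathcal N(s)}v(s')$. A state is *isolated* if $\mathcal N(s)=\{s\}$. An *attack* is a stochastic matrix $Z$ whose row $s$ is supported on $\mathcal N(s)$. It is *$\eta$-greedy* for $v$ if $Z(s,s')>0$ implies $v(s')\le\underline v(s)+\eta$.

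At relaxation level $\theta\in[0,1]$, each nominal transition is followed by an application of $Z$ with probability $1-\theta$. The value $V^{\pi,Z}_\theta$ is the fixed point of
$$T^{\pi,Z}_\theta v=R^\pi+\gamma P_0^\pi\big(\theta v+(1-\theta)Zv\big).\tag{1}$$
Replacing $Zv$ by $\underline v$ gives an operator $T^\pi_\theta$. Its fixed point is the *robust value* $V^\pi_\theta=\min_ZV^{\pi,Z}_\theta$. Both operators are monotone $\gamma$-contractions, and all values lie in $[0,H]$. The corresponding action values are $Q^{\pi,Z}_\theta$ and $Q^\pi_\theta$.

## 4. Optimizing Against a Critic-Guided Attacker

We first define the attacker and bound how far it can be misled. This bound yields an algorithm, which we then show cannot be improved.

### 4.1. Critic-Guided Attacks

Fix a rational discount factor $\gamma$, rational levels $\alpha\in[0,1)$ and $\beta\in[0,1]$, and an integer $k\ge1$. These constants are not part of the input. The environment runs at level $\alpha$. The attacker starts from a critic for level $\beta$ and plans for $k$ rounds.

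**Definition 1** (Admissible Profile)**.** A *profile* is a tuple $(\pi,Z_1,\dots,Z_k)$ of a policy and $k$ attacks. Its critics are
$$C_1=V^\pi_\beta,\qquad C_{j+1}=V^{\pi,Z_j}_\alpha\quad(1\le j\le k).$$
It is *$\eta$-admissible* if each $Z_j$ is $\eta$-greedy for $C_j$, and *admissible* if this holds with $\eta=0$. Its return is $J=\mu^\top C_{k+1}$, and its action values are $Q=Q^{\pi,Z_k}_\alpha$.

**Remark 1.** Three cases with $k=1$ correspond to Lien et al. (2023).

- For $\beta=1$, the attack $Z_1$ is their state perturbation matrix, and $J$ is their objective $J(\pi|P^{\pi,\alpha}_\epsilon)$.
- The case $\alpha=0$ models their evaluation at the training radius. An agent is attacked at every step through its own critic, trained at level $\beta$.
- The case $\beta=\alpha$ describes a critic that has fully converged on the relaxed targets. It is an ordinary robust MDP.

**Definition 2** (Optimality and Stability)**.** An admissible profile is *$\delta$-optimal* if no admissible profile has a return larger by more than $\delta$. A profile is *$\delta$-stable* if
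$$\pi(a|s)>0\ \Longrightarrow\ Q(s,a)\ge\max_{a'}Q(s,a')-\delta\qquad\text{for all }s,a.$$

An admissible $0$-stable profile is a rest point of the alternation: the policy is optimal for the kernel that it induces.

**Definition 3** (Threshold)**.** Let $d_t$ be the total variation distance between the binomial laws $\mathrm{Bin}(t,\alpha)$ and $\mathrm{Bin}(t,\beta)$. Set
$$\omega=\frac{\gamma(1-\alpha)}{1-\gamma\alpha},\qquad D=\sum_{t\ge1}\gamma^td_t,\qquad \boxed{\ \tau=\omega^kD.\ }\tag{2}$$

Here $\omega$ is the expected discount at the time of the first attack. We have $\tau>0$ exactly when $\beta\ne\alpha$. For $\beta=1$ we have $d_t=1-\alpha^t$, so $D=\omega H$ and $\tau=\omega^{k+1}H$. The case $k=1$ is the formula in the abstract.

### 4.2. Reaching the Threshold

**Lemma 1** (Changing the Relaxation Level)**.** For all $\pi$ and $Z$, we have $\|V^{\pi,Z}_\alpha-V^{\pi,Z}_\beta\|_\infty\le D$. Consequently $\|V^\pi_\alpha-V^\pi_\beta\|_\infty\le D$.

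This is a form of the simulation lemma. For $\beta=1$ its constant is that of Lobel & Parr (2024).

**Lemma 2** (Gain from Misleading the Attacker)**.** Every admissible profile satisfies
$$V^\pi_\alpha\le C_{k+1}\le V^\pi_\alpha+\tau,\qquad Q^\pi_\alpha\le Q\le Q^\pi_\alpha+\tau.\tag{3}$$

Appendix A proves both lemmas. They suggest ignoring the attacker's mistakes and solving the robust MDP.

**Theorem 1** (The Robust Policy Attains the Threshold)**.** One can compute in polynomial time a deterministic policy $\pi^*$ such that every admissible profile with policy $\pi^*$ is $\tau$-optimal and $\tau$-stable.

Appendix B contains the proof. The policy $\pi^*$ depends on neither $\beta$ nor $k$.

### 4.3. Hardness Below the Threshold

From now on let $\beta\ne\alpha$. Call an instance *simple* if its nominal transitions are deterministic, it has two actions and one initial state, and every neighborhood has at most four states.

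**Theorem 2** (Optimality Below the Threshold)**.** For every $0\le\delta<\tau$ there is a constant $B$ such that it is NP-hard to distinguish the following cases on simple instances:

1. Some deterministic policy has $J>B+\delta$ in all of its admissible profiles.
2. Every admissible profile has $J\le B$.

If stochastic nominal transitions are allowed, the same holds with "$\eta$-admissible" in both cases, for a constant $\eta>0$.

Hence no polynomial-time algorithm always finds a $\delta$-optimal profile unless P = NP. Fixing an efficient rule for breaking the attacker's ties does not help. The last assertion shows that hardness survives small errors in the critic.

**Theorem 3** (Stability Below the Threshold)**.** An admissible $0$-stable profile always exists. For every $0<\delta<\tau$ there is a constant $\eta>0$ such that finding an $\eta$-admissible $\delta$-stable profile is PPAD-complete. Hardness holds on simple instances. It also holds if $\delta$-stability is replaced by
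$$\max_aQ(s,a)-C_{k+1}(s)\le\delta/2\qquad\text{for all }s.\tag{4}$$

Condition (4) holds, in particular, when $\pi$ is within $\delta/2$ of optimal from every state under its own induced kernel.

Both theorems rest on a gadget that turns a small difference between critic values into a difference of almost $\tau$ in true value.

**Lemma 3** (Comparator)**.** For every $\zeta>0$ there are rational constants $\eta_0,\lambda>0$, $F\in[1,H]$ and $B$ with the following property. Let $\mathcal X,\mathcal Y$ be nonempty sets of isolated states with $|\mathcal X|+|\mathcal Y|\le3$. There is a deterministic gadget $\mathrm{Cmp}(\mathcal X,\mathcal Y)$ of constant size that exits to these states. Its neighborhoods have at most four states, and actions have no effect in it. It is entered at a state $w$ that pays 1 and is its own nominal successor.

In any instance containing the gadget, take an $\eta$-admissible profile with $\eta\le\eta_0$, and put $\Delta=\min_{\mathcal X}C_k-\min_{\mathcal Y}C_k$. Then:

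- (a) $F\le C_k(w)\le F+\zeta$.
- (b) If $\lambda\Delta>\eta$, then $C_{k+1}(w)\ge B+\tau-\zeta$.
- (c) If $\lambda\Delta<-\eta$, then $C_{k+1}(w)\le B$.

Appendices C, D and E prove Lemma 3, Theorem 2 and Theorem 3.

**Why is a weaker attacker harder to face?** Against an optimal attacker, raising the value of a state never hurts. Against a critic-guided attacker, the agent wants dangerous states to look good and safe states to look bad. One policy must serve both aims, and their conflict encodes satisfiability. Part (a) of Lemma 3 adds that the comparator's output is almost invisible to the critic. Comparators can therefore be wired into circuits with feedback and still retain nearly the full gap $\tau$.

**Remark 2.** We specify neighborhoods by an undirected graph, always a disjoint union of paths and stars with at most three leaves. Such a graph can be realized in $\mathbb Z^2$ with $\epsilon=1$. Alternatively, assign distance 1 to adjacent pairs and 2 to other distinct pairs, and map each state to its vector of distances. This embedding is isometric in $L_\infty$. It makes the kernel 2-smooth and the rewards 1-Lipschitz in the sense of Lien et al. (2023), so those assumptions do not remove the hardness.

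## 5. Numerical Values and Consequences

**Size of the Threshold.** Table 1 evaluates (2). With a nominal critic and $k=1$, the threshold is a small fraction of the return range only when fewer than one attack is expected per effective horizon.

*Table 1. The ratio $\tau/H$ for $\gamma=0.99$ and $\beta=1$.*

| | $\alpha=0$ | $\alpha=0.5$ | $\alpha=0.9$ | $\alpha=0.99$ | $\alpha=0.999$ |
|---|---|---|---|---|---|
| $k=1$ | 0.980 | 0.961 | 0.825 | 0.247 | 0.008 |
| $k=10$ | 0.895 | 0.803 | 0.347 | <0.001 | <0.001 |

**Unconditional Consequences.** The same constant answers two questions that involve no complexity assumption.

**Corollary 1** (Overstated Robustness and Cycling)**.** Let $0\le\delta<\tau$.

1. Some simple instance has an admissible profile with $J>\mu^\top V^\pi_\alpha+\delta$.
2. Some simple instance has no admissible $\delta$-stable profile with a deterministic policy. On that instance, alternating between the induced attack and greedy policy improvement never converges.

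Appendix F gives the proof. By Lemma 2 and Theorem 1, neither kind of instance exists for $\delta=\tau$.

**Evaluation with the Agent's Own Critic.** For $\alpha=0$ and $k=1$, equation (2) gives $\tau/H=\gamma^2\beta/(1-\gamma+\gamma\beta)$. This is the sharp bound on the fraction of the return range by which such a test can overstate the true worst-case return. For $\gamma=0.99$ and $\beta=0.5$ it is $0.970$.

## 6. Concluding Remarks

A single constant separates the easy and hard regimes of relaxed state-adversarial policy optimization, for both optimality and stability. Unless P = NP, solving the ordinary robust MDP gives the best additive guarantee available in polynomial time. The constant vanishes when the critic matches the attack rate. Otherwise each round of replanning multiplies it by exactly $\omega$, and no fixed number of rounds removes it.

**Limitations and Future Work.** The results concern worst-case finite instances. They do not predict the performance of RAPPO on a given benchmark, and we ran no experiments. For the averaged condition (4), we locate the threshold only between $\tau/2$ and $\tau$. We also leave open the case in which the critic and the attack use different radii.

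## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Fix $\pi$, $Z$ and the initial state. Condition on the first $t$ coins that decide whether an attack occurs. The expected reward at time $t$ is then a function of these coins with values in $[0,1]$, and this function does not depend on their bias.

Its expectations at levels $\alpha$ and $\beta$ differ by at most the total variation distance between the two coin sequences. That distance is $d_t$, because the probability of a sequence depends only on its number of attacks. Summing with weights $\gamma^t$ gives the first claim. Minimizing over $Z$ gives the second. ∎

**Lemma 2.** Put $W=V^\pi_\alpha$. The lower bounds follow from $C_{k+1}\ge W$ and $Z_kW\ge\underline W$. For the upper bounds, we prove by induction that for $1\le j\le k$,
$$Z_jC_{j+1}\le\underline W+\omega^{j-1}D.\tag{5}$$

First we record what (5) implies. Let $g=\max_s(C_{j+1}-W)(s)$. Then
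$$Q^{\pi,Z_j}_\alpha-Q^\pi_\alpha=\gamma P_0\big[\alpha(C_{j+1}-W)+(1-\alpha)(Z_jC_{j+1}-\underline W)\big]\le\gamma\alpha g+\gamma(1-\alpha)\omega^{j-1}D.$$
Averaging over $\pi$ bounds $g$ by the right side, so $g\le\omega^jD$. Since $\gamma\alpha\omega+\gamma(1-\alpha)=\omega$, we obtain
$$C_{j+1}\le W+\omega^jD,\qquad Q^{\pi,Z_j}_\alpha\le Q^\pi_\alpha+\omega^jD.\tag{6}$$

For $j=1$, greediness gives $Z_1C_1=\underline{C_1}\le C_1$, and hence $C_1=V^{\pi,Z_1}_\beta$. There are two cases.

- If $\alpha\le\beta$, then $T^{\pi,Z_1}_\alpha C_1\le C_1$, so $C_2\le C_1$. Lemma 1 gives $C_1\le W+D$. Thus $Z_1C_2\le\underline{C_1}\le\underline W+D$.
- If $\alpha\ge\beta$, then $T^\pi_\alpha C_1\ge C_1$, so $W\ge C_1$. Lemma 1 gives $C_2\le C_1+D$. Thus $Z_1C_2\le\underline{C_1}+D\le\underline W+D$.

For $j\ge2$, greediness gives $T^{\pi,Z_j}_\alpha C_j\le T^{\pi,Z_{j-1}}_\alpha C_j=C_j$, so $C_{j+1}\le C_j$. By (6) for $j-1$,
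$$Z_jC_{j+1}\le\underline{C_j}\le\underline W+\omega^{j-1}D.$$
This proves (5). Taking $j=k$ in (6) gives (3). ∎

## Appendix B. Proof of Theorem 1

Hansen et al. (2013) prove that a turn-based zero-sum stochastic game with a constant discount factor can be solved in strongly polynomial time. The solution consists of deterministic stationary strategies that are optimal from every state.

Fix a rational $\gamma'\in(\sqrt\gamma,1)$ and form a game with discount $\gamma'$. At a state $s$, the maximizer chooses $a$ and receives $R(s,a)$. Play then moves to

- the maximizer's state $s'$, with probability $\gamma\alpha P_0(s'|s,a)/\gamma'$;
- a minimizer's copy of $s'$, with probability $\gamma(1-\alpha)P_0(s'|s,a)/\gamma'^2$;
- an absorbing state of reward 0, with the remaining probability.

At the copy of $s'$, the minimizer moves to any state of $\mathcal N(s')$ with reward 0. Eliminating the copies from the Bellman equations gives $v=\max_\pi T^\pi_\alpha v$. We therefore obtain a deterministic policy $\pi^*$ that maximizes $V^\pi_\alpha$ at every state and is greedy for $Q^{\pi^*}_\alpha$.

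By (3), every admissible return is at most $\mu^\top V^{\pi^*}_\alpha+\tau$, while every admissible return of $\pi^*$ is at least $\mu^\top V^{\pi^*}_\alpha$. This is $\tau$-optimality. For an admissible profile of $\pi^*$, (3) also gives
$$Q(s,a)\le Q^{\pi^*}_\alpha(s,a)+\tau\le Q^{\pi^*}_\alpha(s,\pi^*(s))+\tau\le Q(s,\pi^*(s))+\tau,$$
which is $\tau$-stability. ∎

## Appendix C. Proof of Lemma 3

We use an integer $N\ge2$ and rationals $\xi,\nu\in(0,1/2)$, chosen at the end. All identities below follow from Bellman equations at the gadget's own states. They therefore hold whatever the rest of the instance is.

**Step 1: Hubs.** A *hub* is a state $w$ that pays 1 and is its own nominal successor. It is adjacent to between one and three *entrances*. An entrance pays at most $1/2$, has no other neighbor, and is not the nominal successor of any state.

Let $m_j$ be the least value of $C_j$ on the entrances of $w$. Then $m_j\le1/2+\gamma H=H-1/2$. The Bellman equation gives
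$$C_j(w)\ge1+\gamma\min\{C_j(w),m_j\}.$$
If $C_j(w)\le m_j$, this would force $C_j(w)\ge H>m_j$, a contradiction. Hence $C_j(w)-m_j\ge1-(1-\gamma)m_j\ge(1-\gamma)/2$.

For $\eta<(1-\gamma)/2$, every $Z_j$ therefore moves $w$ only to entrances. With $M=1/(1-\gamma\alpha)$, the Bellman equations become
$$C_1(w)=\frac{1+\gamma(1-\beta)m_1}{1-\gamma\beta},\qquad C_{j+1}(w)=M+\omega\,(Z_jC_{j+1})(w).\tag{7}$$

**Step 2: Two corridors that look alike.** A *corridor* is a gadget leading from an entrance $e$ of reward 0 to an isolated exit $o$. A *poor* and a *rich* corridor form a *pair of depth $j$* if there are constants $f_j,h_j\ge0$ and $g_j,\lambda_j>0$ such that, for small $\eta$,
$$\begin{aligned}C_j(e)&=f_j+\lambda_jC_j(o)&&\text{for both corridors},\\ C_l(e)&=h_j+\lambda_jC_l(o)&&\text{for the poor one and }j<l\le k+1,\\ C_l(e)&=h_j+g_j+\lambda_jC_l(o)&&\text{for the rich one and }j<l\le k+1.\end{aligned}\tag{8}$$

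We construct a pair of depth 1. Let $p_0<p_1$ be the numbers $1-\alpha$ and $1-\beta$ in increasing order. Binomial laws have monotone likelihood ratios, so for each $t\ge1$ there is an integer $i_t$ with
$$\Pr[\mathrm{Bin}(t,p_0)\le i_t]-\Pr[\mathrm{Bin}(t,p_1)\le i_t]=d_t.$$
If $p_0=0$, one may take $i_t=0$. If $p_1=1$, one may take $i_t=t-1$.

The first corridor has states $(t,i)$ for $0\le i\le t<N$, with entrance $(0,0)$. The nominal successor of $(t,i)$ is $(t+1,i)$, or $o$ when $t=N-1$. The states $(t,i)$ and $(t,i+1)$ are adjacent. For $t\ge1$ the reward is
$$r(t,i)=(1-\xi)\mathbf 1[i\le i_t]+\xi(1-i/N).$$

Rewards fall by at least $\xi/N$ when $i$ increases by one. Backward induction on $t$ shows that the same is true of $C_1$, and that for $t<N-1$,
$$C_1(t,i)=r(t,i)+\gamma\big[\beta C_1(t+1,i)+(1-\beta)C_1(t+1,i+1)\big].$$
For $\eta<\xi/N$, the attack $Z_1$ thus sends $(t,i)$ to $(t,i+1)$ whenever $i<t$. Then $C_2$ obeys the same recursion with $\alpha$ in place of $\beta$. The argument repeats for all later attacks and critics, so the coordinate $i$ counts attacks. Put
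$$\phi(\theta)=\sum_{t=1}^{N-1}\gamma^t\,\mathbb E\,r\big(t,\mathrm{Bin}(t,1-\theta)\big).$$
We have $C_1(e)=\phi(\beta)+\gamma^NC_1(o)$, and $C_l(e)=\phi(\alpha)+\gamma^NC_l(o)$ for $l\ge2$.

The second corridor is a chain made of an entrance and $N-1$ isolated states. Its $t$-th isolated state pays $\mathbb E\,r(t,\mathrm{Bin}(t,1-\beta))$. It satisfies $C_l(e)=\phi(\beta)+\gamma^NC_l(o)$ for every $l$.

In one order or the other, these corridors form a pair of depth 1 with $f_1=\phi(\beta)$ and $\lambda_1=\gamma^N$. Both terms of $r$ are nonincreasing in $i$, so
$$g_1=|\phi(\alpha)-\phi(\beta)|\ge(1-\xi)\sum_{t=1}^{N-1}\gamma^td_t>0.\tag{9}$$

**Step 3: Increasing the depth.** Suppose we have a pair of depth $j<k$, and $\nu<g_j$. Each new corridor has an entrance $e'$ of reward 0 whose nominal successor is a new hub $w'$.

- In the new rich corridor, $w'$ is adjacent to the entrance of one old rich corridor with exit $o$.
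- In the new poor corridor, $w'$ is adjacent to the entrances of one old rich and one old poor corridor, both with exit $o$. The reward at the old poor entrance is raised to $\nu$.

Let $\eta<\min\{\nu,g_j-\nu\}$. By (8), at the second of these hubs $Z_j$ chooses the rich entrance, and every later attack chooses the poor one.

The states $e'$ and $w'$ have the same nominal successor, so $C_l(e')=C_l(w')-1$. By (7), the new corridors form a pair of depth $j+1$ with
$$f_{j+1}=M-1+\omega(h_j+g_j),\qquad h_{j+1}=M-1+\omega(h_j+\nu),$$
$$g_{j+1}=\omega(g_j-\nu),\qquad\lambda_{j+1}=\omega\lambda_j.\tag{10}$$

**Step 4: The comparator.** Take a hub $w$. Attach one poor corridor of depth $k$ for each exit in $\mathcal X$, and one rich corridor of depth $k$ for each exit in $\mathcal Y$. Put $\lambda=\lambda_k\le\gamma^N$ and $B=M+\omega(h_k+\lambda H)$.

All entrances of $w$ have $C_k$-values in $[f_k,f_k+\lambda H]$. Let $F$ be the value that (7) gives for $C_k(w)$ when these values all equal $f_k$. The coefficients of the entrance values in (7) are at most 1. Hence $F\le C_k(w)\le F+\lambda H$, and $1\le F\le H$.

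If $\lambda\Delta>\eta$, then $Z_k$ uses only rich entrances, and
$$C_{k+1}(w)\ge M+\omega(h_k+g_k)=B+\omega(g_k-\lambda H).$$
If $\lambda\Delta<-\eta$, it uses only poor entrances, and $C_{k+1}(w)\le B$.

By (9) and (10), we can take $N$ large and $\xi,\nu$ small so that
$$\lambda H\le\zeta,\qquad\omega(g_k-\lambda H)\ge\omega^kD-\zeta,\qquad\nu<g_j\ \text{ for all }j<k.$$
Finally, take $\eta_0>0$ below the finitely many bounds imposed on $\eta$. ∎

## Appendix D. Proof of Theorem 2

Apply Lemma 3 with $\zeta<\tau-\delta$. In both reductions, the initial state is the state $w$ of one comparator $\mathrm{Cmp}(\{o\},\{o'\})$. All states outside the comparator are isolated and never lead back to it. On those states every critic equals the nominal value $V$ of the policy, so $\Delta=V(o)-V(o')$.

**Simple instances.** We reduce from 3-SAT with a two-path construction in the style of Even et al. (1976). Given $n$ variables and $m$ clauses, create one state for each occurrence of a literal. Add states $v_1,\dots,v_{n+1}$, $c_1,\dots,c_{m+1}$ and $c_1',\dots,c_m'$.

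- *Transitions of reward 0.* Link the occurrences of each literal of variable $i$ into a chain that ends at $v_{i+1}$. The two actions at $v_i$ enter the two chains. An empty chain leads directly to $v_{i+1}$. The state $v_{n+1}$ is absorbing.
- *Transitions of reward 1.* The actions at $c_j$ lead to the first occurrence in clause $j$ and to $c_j'$. The actions at $c_j'$ lead to the other two occurrences. Each occurrence in clause $j$ has a second action leading to $c_{j+1}$. The state $c_{m+1}$ is absorbing.

Suppose the formula is satisfiable. Route the path from $v_1$ through the chains of the false literals, and the path from $c_1$ through one true occurrence in each clause. These paths are disjoint, so one deterministic policy follows both. It has $V(c_1)-V(v_1)=H$.

Conversely, let $L$ be the number of states just created, and put $\kappa=\gamma^L/2$. Suppose a possibly randomized policy has $V(c_1)-V(v_1)\ge H-\kappa$. Then $V(v_1)\le\kappa$ and $H-V(c_1)\le\kappa$.

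At any state with $V(s)<1$, some action has value at most $V(s)$. That action has reward 0, and its successor has value at most $V(s)/\gamma$. Following such actions from $v_1$ reaches $v_{n+1}$ in fewer than $L$ steps, through states with $V<1/2$.

Apply the same argument to $H-V$, which is the value for the rewards $1-R$. It gives a path of reward-1 transitions from $c_1$ to $c_{m+1}$, through states with $V>H-1/2>1/2$. The two paths are therefore disjoint. Declare false the literals whose chains the first path uses. The second path then exhibits a true literal in every clause.

It remains to attach the comparator. Fix $\ell\ge1$ with $\gamma^\ell H\le1$. Join $o$ to $c_1$ and $o'$ to $v_1$ by chains of $\ell$ transitions. All their rewards are 0, except that $o'$ pays $\gamma^\ell(H-\kappa/2)$. Then
$$\Delta=\gamma^\ell\big(V(c_1)-V(v_1)-H+\kappa/2\big).$$
If the formula is satisfiable, some deterministic policy has $\Delta>0$. Otherwise every policy has $\Delta<0$. Parts (b) and (c) of Lemma 3, with $\eta=0$, give the two cases. All numbers have polynomial bit length.

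**A constant tolerance.** There are rational constants $0<q_0<q_1<1$ for which it is NP-hard to distinguish multigraphs whose maximum cut contains at least a fraction $q_1$ of the edges from those where it contains at most a fraction $q_0$ (Håstad, 2001).

Create one state for each vertex $u$. There, action $a\in\{0,1\}$ pays $a$ and leads to an absorbing state of reward 0. Thus $y_u=V(u)$ can be any number in $[0,1]$. Create two states for each edge, each paying 0 and offering a choice between the two endpoints.

The state $o$ pays 0 and moves to the first state of a uniformly random edge. The state $o'$ pays $\gamma^2(q_0+q_1)/2$ and moves to the second state of a uniformly random edge. Therefore
$$\max_\pi\Delta=\gamma^2\Big(\max_{y}\ \mathbb E_{uv}|y_u-y_v|-\frac{q_0+q_1}2\Big).$$
By convexity, the inner maximum is attained at a $0$–$1$ vector and equals the maximum cut fraction. Lemma 3 gives the two cases for any $\eta\le\eta_0$ with $\eta<\lambda\gamma^2(q_1-q_0)/2$. ∎

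## Appendix E. Proof of Theorem 3

**Existence and membership.** Profiles form a product of simplices. Let $\Pi$ denote Euclidean projection onto a simplex, and map a profile to
$$\pi'(\cdot|s)=\Pi\big(\pi(\cdot|s)+Q(s,\cdot)\big),\qquad Z_j'(s,\cdot)=\Pi\big(Z_j(s,\cdot)-C_j|_{\mathcal N(s)}\big).$$
This map is computable in polynomial time, using a linear program for $C_1$ and linear systems for the other critics.

Suppose each entry of a profile changes by at most $\chi$. Then each Bellman operator changes by at most $(|\mathcal S|+|\mathcal A|)H\chi$ on $[0,H]^{\mathcal S}$. By contraction, the critics and $Q$ change by at most $K\chi$, where $K=2(|\mathcal S|+|\mathcal A|)H^2$. The map thus has a polynomially bounded Lipschitz constant.

Brouwer's theorem gives an exact fixed point. For a polynomial-time computable self-map of a rational polytope with such a Lipschitz bound, finding a point that moves by at most $\chi$ in the sup norm is in PPAD (Etessami & Yannakakis, 2010).

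Consider such a point. At each state, the projection has the form $\pi'(a|s)=\max\{0,\pi(a|s)+Q(s,a)-z_s\}$ for a scalar $z_s$. Hence $Q(s,a)\le z_s+\chi$ for all $a$, and $Q(s,a)\ge z_s-\chi$ whenever $\pi'(a|s)>0$. The same argument applies to the attacks.

Passing to the critics and action values of the image profile costs at most $2K\chi$. The image is therefore $(2+2K)\chi$-admissible and $(2+2K)\chi$-stable. Taking $\chi=0$ proves existence. Taking $0<\chi\le\min\{\delta,\eta\}/(2+2K)$ proves membership.

**The source problem.** A Pure-Circuit instance consists of nodes and gates, with each node the output of exactly one gate. A solution labels the nodes by $0$, $1$ or $\bot$, subject to the following rules.

- A NAND gate has two inputs and one output. If both inputs are 1, the output is 0. If some input is 0, the output is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

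Finding a solution is PPAD-complete (Deligkas et al., 2022). The version with NOR gates is the same problem with the labels 0 and 1 exchanged.

**The instance.** Choose positive rationals $G,\sigma,\rho,\zeta$, in this order, with
$$\delta<G<\tau,\qquad\sigma<\min\{1,\tau-G\},\qquad\rho\le\frac12-\frac\delta{2G},\qquad\zeta\le\min\Big\{\tau-G-\sigma,\ \frac{\sigma\rho}4\Big\}.$$
Apply Lemma 3, and choose $0<\eta\le\eta_0$ with $\eta<\lambda\sigma\rho/4$.

For each node $u$, let $I_u$ be the set of inputs of the gate that outputs $u$. A NAND output gets the threshold $\theta_u=1/2$. The two outputs of a PURIFY gate get the thresholds $(1-\rho)/2$ and $(1+\rho)/2$. For each node $u$, create

- an isolated state, also called $u$;
- an isolated absorbing state $o_u$ of value $F-1+\sigma\theta_u\in[0,H]$;
- an *upper* comparator $\mathrm{Cmp}(I_u,\{o_u\})$ and a *lower* comparator $\mathrm{Cmp}(\{o_u\},I_u)$.

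At state $u$, action $a\in\{0,1\}$ pays $\sigma a$. For a PURIFY output, action 1 leads to the upper comparator and action 0 to the lower one. For a NAND output, the assignment is reversed. With any choice of initial state, the instance is simple and has linear size.

**Decoding.** Take an $\eta$-admissible profile and put $y_u=\pi(1|u)$. Let $w_{u,a}$ be the nominal successor of $u$ under action $a$. This state pays 1 and is its own nominal successor, so
$$C_k(u)=\sum_a\pi(a|u)\big(\sigma a-1+C_k(w_{u,a})\big),\qquad Q(u,a)=\sigma a-1+C_{k+1}(w_{u,a}).\tag{11}$$
Lemma 3(a) gives
$$0\le C_k(u)-(F-1+\sigma y_u)\le\sigma\rho/4.$$

Suppose that $\min_{v\in I_u}y_v-\theta_u$ has absolute value at least $\rho/2$. Then $\min_{I_u}C_k-C_k(o_u)$ has the same sign and absolute value at least $\sigma\rho/4>\eta/\lambda$. By (11) and Lemma 3(b, c), one action at $u$ is better than the other by at least $\tau-\zeta-\sigma\ge G$. It is the action leading to the upper comparator if the sign is positive, and to the lower comparator otherwise.

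If the profile is $\delta$-stable, the better action has probability 1. If instead (4) holds, the worse action has probability at most $\delta/(2G)\le1/2-\rho$. In both cases the better action has probability at least $1/2+\rho$.

Label $u$ by 1 if $y_u\ge1/2+\rho$, by 0 if $y_u\le1/2-\rho$, and by $\bot$ otherwise. We check the two kinds of gate.

- For NAND, if both inputs are labeled 1, their minimum is at least $1/2+\rho$, so the output is labeled 0. If some input is labeled 0, the minimum is at most $1/2-\rho$, so the output is labeled 1.
- For PURIFY with input $v$, if $y_v\ge1/2$, the output with the smaller threshold is labeled 1. If $y_v\le1/2$, the output with the larger threshold is labeled 0. If $|y_v-1/2|\ge\rho$, then $y_v$ is at least $\rho/2$ beyond both thresholds, and both outputs receive the label of $v$.

The labeling therefore solves the Pure-Circuit instance. ∎

## Appendix F. Proof of Corollary 1

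**Part 1.** Take $\mathrm{Cmp}(\{o\},\{o'\})$ with absorbing exits, and start at its state $w$. If $o$ and $o'$ pay $r>0$ and 0 respectively, Lemma 3(b) gives $J\ge B+\tau-\zeta$.

If the two rewards are exchanged, Lemma 3(c) gives $J\le B$, so the robust value of that instance is at most $B$. Exchanging the rewards changes the robust value by at most $rH$. In the first instance, therefore,
$$J-\mu^\top V^\pi_\alpha\ge\tau-\zeta-rH.$$
This exceeds $\delta$ for small $\zeta$ and $r$.

**Part 2.** Use the construction of Appendix E with a single node $u$, wired as a NAND output with $I_u=\{u\}$. If $y_u=1$, action 0 is better by at least $G>\delta$. If $y_u=0$, action 1 is better by at least $G$. No deterministic policy is $\delta$-stable, and greedy improvement switches the action at $u$ in every round. ∎
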